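# Learning arbitrary paths from unspecific reinforcement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a student who is told only the number of its errors after each path of $L$ decisions can learn any one of $n$ possible teachers while failing on at most $\log_{4/3}n$ paths. This bound does not depend on $L$, holds when the patterns react arbitrarily to the student's answers, and is optimal for deterministic students up to an additive constant. For infinite classes, unspecificity costs a factor of order $\log L$. We also determine how finely the reinforcement must be graded and what a Hebbian rule can achieve.

## 1 Introduction

An agent that is judged only after a long series of decisions is not told which of them were wrong. Each decision may also change the situations met later, so the agent cannot in general test one decision by altering it and repeating the rest. One would expect such learning to become slower as the series becomes longer.

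Kühn and Stamatescu [1] and Biehl, Kühn and Stamatescu [2] turned this into a definite problem: a student answers $L$ patterns in succession and is then told its average error. By simulation and coarse grained analysis they found that their Association-Reinforcement (AR) Hebb rule for perceptrons reaches perfect generalization for isotropic patterns [1] and, after tuning, for a mixture of two Gaussians [2]. These works are motivated by *paths* of interdependent decisions. Their patterns, however, are drawn independently, as in the later statistical analysis of learning from label proportions [3].

For patterns that react to the student's answers, the closest results known to us are of two kinds.

1. Auer and Long [4] allow arbitrary patterns, but report only whether the whole path was correct. With $n$ possible teachers, the optimal number of failed paths is then about $2^L\ln n$ [5]. For a class that can be learned with $d$ errors under step-by-step supervision, Geneson and Tang [6] give the upper bound $(1+o(1))\,2^L d\ln L$.
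2. In reinforcement learning from the total reward of an episode [7, 8], the bounds are polynomial in $L$. They cover more general rewards, but assume a fixed Markov environment and depend on its size or on a coverage coefficient.

The question is therefore what the graded reinforcement of [1, 2] costs on arbitrary paths. We prove the following.

a) For a finite class, *the number of failed paths need not grow with their length*. For every $L\ge3$ we find the exact worst-case optimum of deterministic students. It is $\log_{4/3}n-O(1)\approx2.41\log_2n$, compared with $\lfloor\log_2n\rfloor$ when all correct answers are revealed. Independence of $L$ survives noise, imperfect teachers and larger sets of answers.

b) For infinite classes the optimal order is $d\log L$. For perceptrons with margin $\gamma$ in high dimension it is $\gamma^{-2}\log L$. Randomization does not improve these orders.

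c) If the reinforcement has only $R$ fixed grades, placed as well as possible, the cost is $\exp(\Theta(L/R^2))$, up to powers of $L$.

d) An AR-Hebb rule with occasional exploration learns perceptrons on arbitrary paths, failing on $O(\sqrt Q)$ of the first $Q$. Under a cryptographic assumption, no polynomial-time student has a better exponent.

Section 2 describes the model and the new learning rule. Section 3 gives the convergence results, beginning with the main one, a). Section 4 discusses them. The longer proofs are in the Appendix.

## 2 Learning rule for arbitrary paths under unspecific reinforcement

Let $H$ be a known class of hypotheses, each mapping patterns to $\pm1$, and let $t\in H$ be the unknown teacher. Training proceeds in periods $q=1,2,\dots$ of $L$ steps. At step $l$ the environment presents a pattern $\xi_l$ and the student answers $s_l=\pm1$. At the end of the period the student is told

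$$K=Le_q=\#\{l:\ s_l\ne t(\xi_l)\}.\tag{1}$$

We assume nothing about the statistics of the patterns. Each may depend on the teacher and on all earlier patterns, answers and reports. The environment does not see the student's private random choices.

A period is *failed* if $K>0$. Let $F(Q)$ be the number of failed periods among the first $Q$, and let $F=F(\infty)$. The total number of errors is at most $LF$. Averages are written $\langle\cdot\rangle$.

The student keeps weights $\mu(h)$ of sum one, which stay fixed during a period. For each $h$ it counts the number $K_h$ of answers given so far in the period that $h$ regards as wrong. It also keeps an integer threshold $\theta$, reset to $0$ at the start of each period. This divides the hypotheses into

$$\mathrm{Low}=\{h:K_h\le\theta\},\qquad \mathrm{High}=\{h:K_h>\theta\}.\tag{2}$$

The *balancing rule* has two parts.

**I.** At each pattern, the student takes one of two kinds of step, breaking ties arbitrarily.

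- If $\mu(\mathrm{Low})\ge\frac12$, it answers *with* the weighted majority of Low.
- Otherwise it answers *against* the weighted majority of High, and raises $\theta$ by one.

**II.** At the end of the period, Low is *refuted* if $K>\theta$, and High is refuted if $K\le\theta$. The student removes the refuted group and renormalizes the weights.

Some features of this rule should be pointed out.

a) A plain majority vote would not learn. Suppose that each of $L\ge3$ hypotheses labels a different one of $L$ patterns with $+$. The majority answers $-$ to all of them, and the report is $K=1$ whoever the teacher is.

b) Only one bit of the report is used. The threshold $\theta$ is a baseline, like the parameter $\lambda$ of [2], but it is adjusted along the path.

c) The rule does not need to know $L$, and periods may have different lengths. For a finite class, each step takes $O(|H|)$ operations.

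d) For $L=1$ this is the halving algorithm [9]. With steps of the first kind only, it is the voting scheme of [4, 5], in which the weight of Low can fall to $2^{-L}$. The new element is the second kind of step, which prevents this decay.

**Lemma 1.** *In every failed period the refuted group has weight at least $\frac14$. In every period, each refuted hypothesis disagrees with the teacher on some pattern of that period.*

*Proof.* In a step of the first kind, at least half the weight of Low keeps its count. Afterwards $\mu(\mathrm{Low})\ge\frac14$. No hypothesis leaves High, since counts never decrease.

In a step of the second kind, High starts with weight above $\frac12$, and at least half of that weight has its count raised together with $\theta$. Afterwards $\mu(\mathrm{High})\ge\frac14$. No hypothesis leaves Low, since no count rises by more than one.

By induction, $\mu(\mathrm{Low})\ge\frac14$ at all times, and $\mu(\mathrm{High})\ge\frac14$ as soon as $\theta\ge1$. If $K>\theta$, Low is refuted. If $0<K\le\theta$, High is refuted and $\theta\ge1$. This proves the first claim. The second holds because a refuted $h$ has $K_h\ne K$. ∎

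The proof does not require the teacher to be among the weighted hypotheses.

## 3 Convergence behaviour

### 3.1 Finite classes

Define

$$f(1)=0,\qquad f(n)=1+f(\lfloor3n/4\rfloor)\quad(n\ge2).\tag{3}$$

By induction $f$ is nondecreasing. Since $\lfloor3n/4\rfloor\le\frac34n$ and $\lfloor3n/4\rfloor+3\ge\frac34(n+3)$,

$$\log_{4/3}\frac{n+3}{4}\le f(n)\le\log_{4/3}n .\tag{4}$$

**Theorem 1.** *For every class of $n$ hypotheses, every $L$ and every environment, the balancing rule with uniform initial weights has $F\le f(n)$.*

*Conversely, for every $n$ and every $L\ge3$ there is a class of $n$ perceptrons on which every deterministic student can be forced to fail $f(n)$ periods. This holds even if the student sees all patterns of a period before answering.*

*Proof.* The teacher is never removed. By Lemma 1, a failed period that starts with $v$ hypotheses leaves at most $\lfloor3v/4\rfloor$. With one hypothesis left, no period fails. This gives the upper bound.

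For the converse take $\xi\in\{\pm1\}^n$ and $h_i(\xi)=\xi_i$, so that the environment can split the class in any way it likes. Suppose $v\ge2$ hypotheses are consistent with the reports so far. Divide them into four groups of size at most $\lceil v/4\rceil$, indexed by $(x,y)\in\{\pm1\}^2$. Present three patterns on which group $(x,y)$ has the labels $x$, $y$ and $xy$. Fill the period with the pattern $(1,\dots,1)$, which adds the same amount to every count.

The four label triples are exactly those with product $+1$. If $s_1s_2s_3=+1$, their distances from $(s_1,s_2,s_3)$ are $0,2,2,2$ in some order. Otherwise they are $3,1,1,1$. In both cases three groups share a positive count. Reporting this count makes the period fail and leaves at least $v-\lceil v/4\rceil=\lfloor3v/4\rfloor$ consistent hypotheses. This can be done $f(n)$ times, and any final survivor is a teacher for which all the reports were true. ∎

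The order of the bound is also optimal for randomized students and for the total number of errors. In the class above, pick the teacher uniformly among $2^{\lfloor\log_2n\rfloor}$ members. In each period, repeat $L$ times a pattern that halves the remaining candidates. On average, any student then fails at least $\frac12\lfloor\log_2n\rfloor$ periods and makes $\frac L2\lfloor\log_2n\rfloor$ errors, *even if it is shown all correct answers after each period*. In the worst case, the single number (1) is thus as useful as the whole list of labels, up to an absolute constant.

The architecture of the teacher plays no role. For example, a committee machine or any other fixed network with $W$ Ising couplings is learned with at most $2.41\,W$ failed periods. The rule is also robust in three respects.

**Noisy reinforcement.** Suppose the bit used in part II is correct only with probability at least $u=\frac12+\beta$, given everything that precedes it, where $0<\beta<\frac12$. Instead of removing a group, multiply the weights of the indicated group by $u$ and those of the other by $1-u$, and renormalize. Then

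$$\langle F\rangle\le2\beta^{-2}\ln n .\tag{5}$$

To see this, let $w$ be the weight of the group not containing the teacher, and put $u'=u-2\beta w$. A correct bit multiplies $\mu(t)$ by $u/u'\ge1$, and a wrong bit multiplies it by $(1-u)/(1-u')\le1$. By Pinsker's inequality, the mean increase of $\ln\mu(t)$ is therefore at least

$$u\ln\frac u{u'}+(1-u)\ln\frac{1-u}{1-u'}\ \ge\ 8\beta^2w^2 .$$

In a failed period this is at least $\beta^2/2$, by Lemma 1. Since $\ln\mu(t)$ starts at $-\ln n$ and never exceeds $0$, (5) follows. In particular, if Gaussian noise of fixed variance is added to $K$, comparing the report with $\theta+\frac12$ still gives $\langle F\rangle=O(\ln n)$, uniformly in $L$.

**Imperfect teachers.** Suppose only that some $h\in H$ agrees with the teacher throughout all but $r$ periods. As in the weighted majority algorithm [10], halve the weights of the refuted group instead of removing it. The total unnormalized weight never grows, and each failed period multiplies it by at most $\frac78$. The weight of $h$ stays at least $2^{-r}/n$. Since $1/\ln\frac87<7.5$,

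$$F\le7.5\,(\ln n+r\ln2).\tag{6}$$

**More answers and general costs.** Let there be $A\ge2$ answers. Let each hypothesis assign a cost in $[0,1]$ to every answer at every pattern, and let $K_h$ and $K$ be total costs. Assume that, for every pattern and every weighting of the hypotheses, some answer has cost $0$ for a fraction at least $\kappa_0$ of the weight, and some answer has cost $1$ for a fraction at least $\kappa_1$.

If $\mu(\mathrm{Low})\ge\kappa_1/(\kappa_0+\kappa_1)$, give an answer of the first sort for Low. Otherwise give an answer of the second sort for High, and raise $\theta$. The proof of Lemma 1 applies with $\frac14$ replaced by $\kappa_0\kappa_1/(\kappa_0+\kappa_1)$, so

$$F\le(\kappa_0^{-1}+\kappa_1^{-1})\ln n .\tag{7}$$

Hence $F\le2A\ln n$ whenever each hypothesis has an answer of cost $0$ and an answer of cost $1$ at each pattern.

If exactly one answer has cost $0$ and the others have cost $1$, then $\kappa_0=1/A$ and $\kappa_1=1-1/A$, and (7) gives $A^2\ln n/(A-1)$. Already for $L=1$, splitting the $v$ survivors evenly among the answers forces a deterministic student to fail while leaving $v'\ge v-\lceil v/A\rceil$ of them. As $v'+A-1\ge(1-1/A)(v+A-1)$, this forces $F\ge(A-1)\ln(n/A)$. For large $A$, a path of any length therefore has asymptotically the same coefficient of $\ln n$ as a single decision.

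The existence of a costly answer cannot be dropped. Index the hypotheses by words in $\{\pm1\}^L$, and let the pattern be the sequence of answers given so far in the period. Let each hypothesis charge $1$ at the first departure from its word and nothing afterwards. A failed period then excludes only one of the $2^L$ hypotheses.

### 3.2 Perceptrons and other infinite classes

The Littlestone dimension of $H$ is the least $d$ such that some deterministic learner, told each correct label at once, makes at most $d$ errors on every sequence [9].

A perceptron teacher $t(\xi)=\mathrm{sign}(B\cdot\xi)$ in $\mathbb R^N$, with $|B|=1$, has *margin* $\gamma$ if all patterns presented satisfy $|\xi|\le1$ and $|B\cdot\xi|\ge\gamma$. On such sequences the ordinary perceptron algorithm makes at most $\gamma^{-2}$ errors [11].

**Theorem 2.**

*(i) For Littlestone dimension $d$, a deterministic student achieves $F\le7.5\,d\ln(2L)$. For perceptrons with margin $\gamma$, a deterministic student achieves*

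$$F\le\min\{\,7.5\,\gamma^{-2}\ln(2L),\ \ N\log_{4/3}(1+2/\gamma)\,\}.\tag{8}$$

*(ii) Let $L\ge4$, $d\ge1$, $\gamma^{-2}\ge8d+2$ and $N>dL/2$. There are a class of perceptrons with margin $\gamma$ and Littlestone dimension at most $d$, a random teacher and an environment such that every student, randomized or not, has*

$$\langle F\rangle\ge\frac d2\log_3\lfloor L/2\rfloor,\qquad\langle\text{total errors}\rangle\ge\frac{dL}8\log_3\lfloor L/2\rfloor .\tag{9}$$

*(iii) For a fixed class and $L\to\infty$, the optimal worst-case $F$ is bounded if the class is finite. It is $\Theta(\log L)$ if the class is infinite with finite Littlestone dimension. Otherwise it is infinite.*

*Proof of (i).* We combine Lemma 1 with the method of weighted copies of Auer and Long [4]. Fix a base learner that makes at most $d$ errors. A *copy* is a list of labelled patterns. Its hypothesis is the prediction rule of the base learner after reading the list, defined arbitrarily if the list is inconsistent with the class.

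Start with the empty list, of weight one, and answer by part I applied to the normalized weights of the copies. After each period replace every refuted copy $h$, of weight $w$, by $L$ children of weight $w/(2L)$. The $l$-th child has $(\xi_l,-h(\xi_l))$ appended to its list. The total weight never grows, and by Lemma 1 each failed period multiplies it by at most $\frac78$.

Call a copy *faithful* if every entry carries the teacher's label and was mispredicted by the base learner, given the preceding entries. A faithful list has length at most $d$. By the second claim of Lemma 1, a refuted faithful copy has a faithful child. So there is always a copy of weight at least $(2L)^{-d}$, which gives $(7/8)^F\ge(2L)^{-d}$.

Taking the perceptron algorithm as base learner gives the first bound in (8). For the second, take a maximal set of unit vectors with mutual distances at least $\gamma$. By comparison of volumes it has at most $(1+2/\gamma)^N$ members. One of them is at distance less than $\gamma$ from $B$, and so agrees with the teacher on every pattern presented. Theorem 1 applies to this set.

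Part (ii) is proved in section 5.1.

*Proof of (iii).* The upper bounds are Theorem 1 and part (i). If the Littlestone dimension is infinite, there are complete binary trees of patterns of every depth, each branch of which is consistent with some teacher [9]. Follow a uniformly random branch, repeating each pattern for a whole period. Each of these periods fails with probability at least $\frac12$.

For the middle case we use a theorem of Balogh and Bollobás [12]: for every $k$, a zero-one matrix with sufficiently many distinct rows contains, up to permutations of rows and columns, the $k\times k$ identity matrix, its complement, or the $k\times k$ triangular matrix of ones. Apply it with hypotheses as rows and patterns as columns. By bisection, the triangular matrix forces $d\ge\lfloor\log_2k\rfloor$, so it is excluded for large $k$. Hence, possibly after exchanging $+$ and $-$, an identity matrix of size $\lfloor L/2\rfloor+1$ occurs. This is all that the argument of section 5.1 uses when $d=1$. ∎

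### 3.3 Coarsely graded reinforcement

The balancing rule needs only one bit, but it chooses the threshold itself. Suppose instead that the thresholds are fixed in advance. For a set $G\subseteq\{0,\dots,L-1\}$, the student learns for each $g\in G$ whether $K\le g$. There are then $R=|G|+1$ grades. We assume $0\in G$, so that a perfect period is recognized. The model of [4] is $G=\{0\}$, and that of [1, 2] is $G=\{0,\dots,L-1\}$.

Let $F_G(n)$ be the best bound on $F$ that a deterministic student can guarantee, for the worst class of size $n$. Define the *price* of the grading by $\Pi_G=\limsup_{n\to\infty}F_G(n)/\ln n$. With $b(m,g)=2^{-m}\binom mg$, put

$$p_G=\min_{0\le m<L}\ \max_{g\in G}\ b(m,g),\qquad\Delta_G=\max_{0\le m<L}\ \min_{g\in G}\ \big(\sqrt m-\sqrt{2g}\big)^2 .\tag{10}$$

**Theorem 3.** *For every $L\ge2$ and every such $G$,*

$$\frac{e^{\Delta_G/2}}{2L}\le\frac1{2Lp_G}\le\Pi_G\le\frac4{p_G}\le4L\,e^{6\Delta_G}.\tag{11}$$

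*The best grading with at most $R$ grades has $\ln\Pi_G=\Theta(L/R^2)+O(\ln L)$.*

The proof is in section 5.2. The price is thus polynomial in $L$ exactly when $\Delta_G=O(\ln L)$. Up to logarithms, a count $k\le L/2$ has to be resolved to within $\sqrt k$. Of the order of $\sqrt{L/\ln L}$ grades are necessary and sufficient for this. A fixed relative accuracy, as in $G=\{0,1,2,4,8,\dots\}$, has $\Delta_G$ of order $L$ and remains exponentially expensive.

### 3.4 Hebbian learning

The students above keep many hypotheses. We now consider a single perceptron with weights $J$, initially zero and fixed during each period. Its own outputs are $\sigma_l=\mathrm{sign}(J\cdot\xi_l)$, with $\mathrm{sign}(0)=+1$. Let $1\ge\rho_1\ge\rho_2\ge\dots>0$.

With probability $1-\rho_q$ the student answers $s_l=\sigma_l$ throughout period $q$ and leaves $J$ unchanged. With probability $\rho_q$ it *explores*: it picks $\tau$ uniformly in $\{1,\dots,L\}$, answers $\sigma_l$ for $l<\tau$, and answers by independent fair coins from step $\tau$ on. It then updates

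$$J\leftarrow J+L(\lambda_q-e_q)\sum_{l=\tau}^Ls_l\,\xi_l,\qquad\lambda_q=\frac1L\#\{l:s_l\ne\sigma_l\}.\tag{12}$$

Up to scale this is the coarse grained AR-Hebb step, eq. (10) of [2]. Here only the steps from $\tau$ on are recalled, and $\lambda$ is the student's own rate of deviation. Correlating a reward with random answers is a standard device [14], as is occasional exploration for perceptrons [15]. The coins are continued to the end of the path so that the expected number of later errors does not depend on the current answer.

**Theorem 4.** *For every teacher with margin $\gamma$ and every environment, rule (12) satisfies*

$$\langle F(Q)\rangle\le\sum_{q\le Q}\rho_q+\frac{4L^4}{\gamma^2\rho_Q}.\tag{13}$$

*For $\rho_q=q^{-1/2}$ this is at most $(2+4L^4\gamma^{-2})\sqrt Q$.*

*Assume that local pseudorandom generators of polynomial stretch exist, as stated in section 5.4. Then no student whose running time is polynomial in $N$, $1/\gamma$ and $Q$ for each fixed $L$ can guarantee $\langle F(Q)\rangle\le C(L)(N/\gamma)^aQ^{1/2-\epsilon}$, whatever the function $C$ and the constants $a,\epsilon>0$.*

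The two parts are proved in sections 5.3 and 5.4. The second uses dependent patterns within a period and says nothing about independent ones.

## 4 Summary and Discussion

We have determined what unspecific reinforcement costs when the patterns form an arbitrary path. For finite classes, the worst-case number of failed paths rises only from $\log_2n$ to $\log_{4/3}n$, whatever the path length. The worst case already occurs for three patterns shown in advance. Longer paths and reacting environments add nothing to it. For every infinite learnable class the length does matter, and the dependence is logarithmic.

The mechanism is that the student keeps the possible teachers in disagreement about its final score, if necessary by giving answers that most of them consider wrong. Theorem 3 shows what the mechanism needs from the reinforcement. One bit is enough when the baseline follows the path, whereas fixed baselines must number almost $\sqrt L$ to keep the price polynomial.

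The simple procedures sought in [1, 2] also exist for arbitrary paths, since the failure rate of rule (12) decays at least as fast as $Q^{-1/2}$. Under the assumption of section 5.4, the gap between this rule and the bounded $F$ of Theorem 2 is forced by computing time. No other result depends on that assumption.

We have not found the optimal constant for randomized students in Theorem 1, nor the leading constant in Theorem 2. Theorem 3 fixes the price only within a factor $8L$, and the power of $L$ in (13) has not been optimized.

## 5 Appendix

### 5.1 Lower bound for perceptrons

Put $n_0=\lfloor L/2\rfloor$. Take orthonormal vectors $u_0$ and $u_{ji}$, for $1\le j\le d$ and $1\le i\le n_0$. The patterns are $u_0$ and $\xi_{ji}=(u_0+u_{ji})/\sqrt2$. The teacher is

$$B=\frac{2\sum_ju_{j\,i_j}-u_0}{\sqrt{4d+1}},$$

with independent uniform indices $i_1,\dots,i_d$. It labels exactly the $d$ patterns $\xi_{j\,i_j}$ with $+$, and its margin is at least $(8d+2)^{-1/2}$. Under step-by-step supervision, answering $-$ except on patterns known to be positive makes at most $d$ errors. So the Littlestone dimension is at most $d$. It suffices to prove (9) with the student's random choices fixed.

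The environment treats the blocks $j=1,\dots,d$ in turn. Let $V$ be the set of values of $i_j$ consistent with the reports so far. The block ends when $|V|=1$. In each period the environment runs through $i\in V$ in order. It repeats $\xi_{ji}$ until the answers $-$ given to this pattern in the period outnumber the answers $+$ by one. If it gets through all of $V$, it fills the period with $u_0$. Otherwise we call the period *exhausted*.

Given the past, $i_j$ is uniform on $V$, and the patterns and answers of the coming period are determined. Let $D$ be the number of answers $+$ in the period, and let $D_i^\pm$ count the answers $\pm$ to $\xi_{ji}$. Then

$$K=D+D^-_{i_j}-D^+_{i_j}.\tag{14}$$

If the period is not exhausted, $K=D+1$ for every value in $V$. The period fails and reveals nothing.

If it is exhausted, $D_i^--D_i^+$ equals $1$ for the completed indices and $0$ for the untouched ones. At most one index is of neither type, and its difference is at most $0$. Thus $K$ takes at most three values. Summing the differences gives $L-2D\le n_0$, so $D\ge L/4$. Moreover $K\ge D-D^+_{i_j}$ and $|V|\ge2$. Hence $K$ has conditional mean at least $D/2\ge L/8$, and it vanishes for at most one value of $i_j$.

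Every period spent on a block therefore fails with conditional probability at least $\frac12$. If some block lasts forever with positive probability, both averages in (9) are infinite. Otherwise, given the earlier blocks, the reports of the exhausted periods of block $j$ form a ternary prefix code for $i_j$. By Kraft's inequality their mean number is at least $\log_3n_0$. Each contributes at least $\frac12$ to the mean number of failures and $L/8$ to the mean number of errors. Summing over the blocks gives (9). ∎

### 5.2 Price of a grading

Write $p=p_G$ and $\Delta=\Delta_G$.

*Upper bound.* The student uses uniform weights on the hypotheses consistent with all grades so far. Within a period it follows the majority of $\{h:K_h=0\}$ as long as this set has weight at least $\frac12$. If the weight is still at least $\frac12$ at the end, a failure removes the whole set, because $0\in G$.

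Otherwise the weight first falls below $\frac12$ with $m$ steps remaining, where $0\le m<L$. Fix $H_0=\{h:K_h=0\}$ and its complement $H_1$ at that moment. Both have weight at least $\frac14$. Choose $g\in G$ with $b(m,g)\ge p$.

We use a binomial potential of the kind introduced in [13]. With $r$ steps remaining, put

$$\phi_r(k)=\sum_{i:\ k+i>g}b(r,i),\qquad\Psi=\langle\phi_r(K_h)\rangle_{H_1}-\langle\phi_r(K_h)\rangle_{H_0},$$

where the averages are uniform over the indicated sets. Since $\phi_m$ is nondecreasing, initially $\Psi\ge\phi_m(1)-\phi_m(0)=b(m,g)\ge p$.

Each hypothesis regards exactly one of the two answers as wrong, and $\phi_r(k)=\frac12[\phi_{r-1}(k)+\phi_{r-1}(k+1)]$. The two possible next values of $\Psi$ therefore average to the current one. The student chooses the larger.

At the end $\phi_0(k)$ is the indicator of $k>g$, and $\Psi\ge p$. So a fraction at least $p$ of $H_1$ has $K_h>g$, and a fraction at least $p$ of $H_0$ has $K_h\le g$. Whatever the grade, weight at least $p/4$ is removed. Hence $F_G(n)\le(4/p)\ln n$.

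*Lower bound.* Use the class $h_i(\xi)=\xi_i$ and put $\delta=Lp$. Repeating a halving pattern in each period forces a deterministic student to fail $\lfloor\log_2n\rfloor$ times. Thus $\Pi_G>1$, which settles the case $\delta>\frac12$.

Let $\delta\le\frac12$, and choose $m<L$ with $b(m,g)\le p$ for all $g\in G$. The set $I=\{k:b(m,k)>p\}$ is an interval containing no element of $G$. All counts in $I$ are therefore positive and receive the same grade. Also $\sum_{k\in I}b(m,k)\ge1-(m+1)p\ge1-\delta$.

Suppose $v>2^m$ hypotheses survive. The environment opens with $L-m$ copies of $(1,\dots,1)$. If the student errs on one of them, the environment keeps showing this pattern, and the period fails without revealing anything.

Otherwise the environment divides the survivors into $2^m$ groups of size at least $\lfloor v/2^m\rfloor$, one for each labelling of the last $m$ patterns. Whatever the answers, exactly $\binom mk$ groups have count $k$. Reporting the grade of $I$ makes the period fail and leaves $v'\ge(1-\delta)(v-2^m)$ survivors.

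With $v_0=2^m/\delta$, this implies $v'+v_0\ge(1-\delta)(v+v_0)$. Since $-\ln(1-\delta)\le2\delta$,

$$F_G(n)\ge\frac1{2\delta}\ln\frac{n+v_0}{2^m+v_0},$$

and so $\Pi_G\ge1/(2Lp)$.

*Relation between $p$ and $\Delta$.* For $m\ge1$ and $0\le g\le m$,

$$\frac1{m+1}\,e^{-(m-2g)^2/m}\le b(m,g)\le e^{-(m-2g)^2/(2m)}.$$

The right inequality is Hoeffding's. The left one is the entropy lower bound for a binomial coefficient, with the relative entropy of $g/m$ to $\frac12$ bounded by $(2g/m-1)^2$.

Put $x=(\sqrt m-\sqrt{2g})^2$. Then $(m-2g)^2/m=x(1+\sqrt{2g/m})^2$ lies between $x$ and $6x$. If instead $g>m$, then $b(m,g)=0$ and $x\ge m/6$, so $b(m,0)=2^{-m}\ge e^{-6x}$.

Let $x_m$ be the minimum of $x$ over $g\in G$. Since $0\in G$, we obtain

$$e^{-6x_m}/L\le\max_{g\in G}b(m,g)\le e^{-x_m/2},$$

which also holds for $m=0$. Minimizing over $m$ gives $e^{-6\Delta}/L\le p\le e^{-\Delta/2}$ and completes (11).

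*Best placement of the grades.* Every point of $[0,\sqrt{L-1}]$ is within $\frac12$ of some $\sqrt m$ with $m<L$, and hence within $\sqrt\Delta+\frac12$ of some $\sqrt{2g}$. With $|G|\le R-1$ this forces

$$\sqrt\Delta\ge\frac{\sqrt{L-1}}{2(R-1)}-\frac12 .$$

Conversely, take $g_j=\lfloor j^2L/(2(R-1)^2)\rfloor$ for $j=0,\dots,R-2$. Then $\sqrt{2g_j}$ is within $\sqrt2$ of $j\sqrt L/(R-1)$, so $\sqrt\Delta\le\sqrt L/(R-1)+\sqrt2$. With (11), these two estimates give the last claim of Theorem 3. ∎

### 5.3 Expectation values for the Hebb rule

Condition on the past and on the environment's random choices for the current period. Then $\xi_l$ is a function of $s_1,\dots,s_{l-1}$. Put $t_l=t(\xi_l)$, and let $\chi_l$ be the indicator of $\sigma_l\ne t_l$. Let $Z$ be the number of errors the student would make without exploring.

For an exploring period define

$$k=\sum_{l<\tau}\chi_l,\qquad S=\sum_{l\ge\tau}\chi_l,\qquad X=\sum_{l\ge\tau}s_l\xi_l,\qquad Y=\sum_{l\ge\tau}\chi_l\sigma_ls_l .$$

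The patterns up to and including step $\tau$ are those of the unexplored path. Hence $k\le Z$ and $\langle S\rangle\ge\langle\chi_\tau\rangle=Z/L$.

At every step, $\mathbf 1[s_l\ne t_l]-\mathbf 1[s_l\ne\sigma_l]=\chi_l\sigma_ls_l$. So $L(e_q-\lambda_q)=k+Y$, and the increment in (12) is $U=-(k+Y)X$.

Given $\tau$, the number $k$ is fixed. In $X$ and $Y$, the coefficient of each coin $s_l$ is determined before that coin is tossed, so products of terms with different indices have mean zero. Thus, given $\tau$,

$$\langle X\rangle=0,\qquad\langle|X|^2\rangle\le L,\qquad\langle Y^2\rangle=\langle S\rangle,\qquad\langle U\rangle=\Big\langle\sum_{l\ge\tau}\chi_l\,t_l\,\xi_l\Big\rangle .$$

The last expression is the mean perceptron update. Now average over $\tau$, using $|X|\le L$ and $k^2\le LZ$:

$$B\cdot\langle U\rangle\ge\gamma\langle S\rangle,\qquad J\cdot\langle U\rangle\le0,\qquad\langle|U|^2\rangle\le2L^2Z+2L^2\langle S\rangle\le4L^3\langle S\rangle .\tag{15}$$

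Remove the conditioning and put $M=\sum_{q\le Q}\rho_q\langle S_q\rangle$, where $S_q$ is the value of $S$ if period $q$ explores. Summing (15) shows that after $Q$ periods

$$\gamma M\le\langle B\cdot J\rangle\le\langle|J|^2\rangle^{1/2}\le(4L^3M)^{1/2}.$$

Hence $M\le4L^3/\gamma^2$. A period without exploration fails only if $Z_q\ge1$, and $\sum_{q\le Q}\langle Z_q\rangle\le LM/\rho_Q$. Adding the mean number of exploring periods gives (13). ∎

### 5.4 Polynomial-time students

We use Assumption 2.1 of Daniely and Vardi [16].

*For every $r>1$ there are a constant $k$ and a predicate $P:\{\pm1\}^k\to\{0,1\}$ with the following property. Let $T_1,\dots,T_{\nu^r}$ be independent uniform ordered $k$-tuples of distinct elements of $\{1,\dots,\nu\}$. Given these tuples and bits $y_j$, no probabilistic polynomial-time algorithm distinguishes the following two cases with advantage above $\frac13$. In the planted case, $y_j=P(z_{T_j})$ for a uniform $z\in\{\pm1\}^\nu$. In the random case, the $y_j$ are independent fair bits.*

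The encoding of $P$ by a union of halfspaces below also follows [16].

Suppose a student as in the second part of Theorem 4 exists. Choose an integer $r>\max(1,2a/\epsilon)$ and the corresponding $k$ and $P$. Put $L=2^k$, $N=\nu+1$ and $Q=\lfloor\nu^r/3\rfloor$, and let $u_0,\dots,u_\nu$ be the coordinate vectors.

A tuple $T=(i_1,\dots,i_k)$ defines a period with one pattern for each $x\in\{\pm1\}^k$:

$$\xi_x=\frac1k\Big(\sum_{j=1}^kx_ju_{i_j}-(k-1)u_0\Big)\ \ \text{if }P(x)=1,\qquad\xi_x=-u_0\ \ \text{if }P(x)=0 .$$

These patterns have norm at most one. The teacher $B=(1,z)/\sqrt N$ has margin $\gamma=1/(k\sqrt N)$ on them. It labels exactly one pattern of the period with $+$ if $P(z_T)=1$, and none otherwise. Let $M$ be ten times the promised bound on $\langle F(Q)\rangle$. By the choice of $r$, $M=o(\sqrt Q)$ as $\nu\to\infty$.

We construct a distinguisher. If fewer than $Q$ tuples have $y=0$, or fewer than $Q$ have $y=1$, it outputs "planted". In the random case this has probability $o(1)$.

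Otherwise it runs the student for $Q$ periods, enforcing its time bound. Each period is independently declared *rare* with probability $Q^{-1/2}$. A rare period uses the next unused tuple with $y=1$, and any other period uses the next with $y=0$. Call a period *bold* if the student answers $+$ at least once. The distinguisher acts as follows.

- In a period that is not rare, it reports the number of answers $+$.
- In a rare period that is not bold, it reports $1$.
- In a rare and bold period, it stops and outputs "planted".

It stops and outputs "random" once more than $M$ reports have been positive, or after $Q$ periods.

In the planted case all reports are true. By Markov's inequality, more than $M$ are positive with probability at most $\frac1{10}$. If the run reaches its end without stopping, every rare period has produced a positive report, so at most $M$ periods were rare. This has probability $o(1)$, since the number of rare periods is binomial with mean $\sqrt Q$. The output is therefore "planted" with probability at least $\frac9{10}-o(1)$.

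In the random case, the tuple shown is uniform and independent both of the past and of whether the period is rare. Given the past and the student's answers, a bold period is thus rare with probability $Q^{-1/2}$. Every bold period either stops the run or produces a positive report, so at most $M+1$ of them occur. The output is "planted" with probability at most $(M+1)Q^{-1/2}+o(1)=o(1)$.

The advantage exceeds $\frac13$ for large $\nu$, contradicting the assumption. ∎
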